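\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}

\title{Structured Nonlinear ICA with Heavy-Tailed Signals\\ and Unknown Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structured nonlinear ICA is known to be identifiable under additive noise of unknown distribution when the noise-free signal is non-degenerate, has no Gaussian component, and has a Laplace transform of order less than three. We show that this theorem is false at order three, and that dimension reduction nevertheless allows arbitrarily heavy tails. Our main theorem contains the earlier one. It imposes the tail and non-Gaussianity conditions only in the directions along which the polynomial equations satisfied by the signal are invariant. A second theorem treats non-algebraic supports. For sources satisfying a completeness condition, such as Student autoregressions and $t$-processes, both conditions can then be dropped for every semialgebraic mixing function without a constant tangent direction, and for almost every $\mathcal C^k$ mixing function with at least one more output than sources. No moment is required if the characteristic function of the noise does not vanish on an open set. For a class of piecewise affine mixing functions, neither the tails nor the noise are restricted.
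\end{abstract}

\section{Introduction}

Latent features learned from data can be interpreted only if the data determine them. Independence of the features is not enough for this when the mixing is nonlinear \citep{HP99}, but dependence across time or space can be \citep{HM17,SO23}. Real measurements are also noisy, so the law of the signal must be separated from that of the noise before any demixing theorem applies.

\citet{H21} achieved this separation for noise of completely unknown distribution, within their framework of Structured Nonlinear ICA (SNICA). The price is paid by the signal. Its tails must decay like $\exp(-ct^{\alpha})$ with $\alpha>3/2$, and none of its projections may have a Gaussian component. The authors list both conditions among the limitations of their theory. The first excludes even Laplace tails. It also fails for the $t$-process model of \citet{H24} whenever the mixing function grows at least like a power, although the identifiability theorem for that model assumes it.

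In this paper we replace these conditions by geometric ones. A signal with fewer sources than sensors lies on a thin set. Transferring part of the noise to the signal would thicken that set, unless the set is invariant in the direction of the transfer. The difficulty is that two explanations of the same data need not differ by the transfer of a random variable. They differ by a Fourier multiplier which may grow arbitrarily fast, or be defined only near the origin.

Our first contribution is a generalization of the theorem of \citet{H21} in which tails and Gaussian components matter only along a subspace of \emph{flat directions} (Theorem~\ref{th:main}). Polynomial equations for the signal become differential equations for the multiplier, and these determine it in all the other directions.

The second contribution is a criterion for arbitrary supports. Among complete signals of finite smoothness, identifiability holds exactly when no nonzero translation maps the support into itself (Theorem~\ref{th:support}).

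Third, we apply these results to SNICA with heavy-tailed sources. They cover semialgebraic mixing functions, such as ReLU networks, and almost every $\mathcal C^k$ mixing function (Theorems~\ref{th:complete}--\ref{th:generic}). One more sensor than sources is enough.

Finally, we show that the exponent $3/2$ cannot be reached under the remaining assumptions of \citet{H21} (Theorem~\ref{th:sharp}). Any extension of their theorem to heavy tails must therefore use additional structure.

\section{Background}

Let $\T$ be a finite or countable index set with at least two elements, and consider
\begin{equation}\label{eq:model}
x_t=z_t+\varepsilon_t\in\R^M,\qquad t\in\T .
\end{equation}
The signal variables $z_t$ all have the same marginal law. The noise variables $\varepsilon_t$ are i.i.d.\ with law $P$ and independent of the signal. We call the pair formed by the law of $(z_t)$ and by $P$ a \emph{model}. Two models are \emph{equivalent} if they give the same law to $(x_t)$. They are \emph{translates} if one is obtained from the other by replacing $(z_t,\varepsilon_t)$ with $(z_t+c,\varepsilon_t-c)$ for some $c\in\R^M$.

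Theorem~1 of \citet{H21} states that two equivalent models are translates if, for some $t_1\ne t_2$, both satisfy the following conditions.
\begin{itemize}
\item (A1) $\E e^{\ip{\lambda}{z_{t_1}}}\le A\exp(B\|\lambda\|^\rho)$ for all $\lambda\in\R^M$, for some $A,B$ and some $\rho<3$.
\item (A2) $\E[e^{\ip{\eta}{z_{t_2}}}\mid z_{t_1}]\neq0$ for all $\eta\in\C^M$.
\item (A3) No projection $\ip{\eta}{z_{t_1}}$, $\eta\in\R^M$, has a non-degenerate Gaussian convolution factor.
\end{itemize}
Here and below, $\ip{\cdot}{\cdot}$ is bilinear, and $Y\neq0$ means that the random variable $Y$ is not almost surely zero.

\section{Definition of the setting}

\subsection{Structured nonlinear ICA}

In SNICA the signal is $z_t=f(s_t)$, where $f:\R^N\to\R^M$ is injective and the coordinates $s^{(1)},\dots,s^{(N)}$ of $(s_t)$ are independent processes. We study the recovery of $P$ and of the law of $(f(s_t))$. Once this law is known, any noise-free identifiability result can be applied to it. For example, Theorem~2 of \citet{H21} gives conditions under which it determines $f^{-1}$ up to a permutation and coordinate-wise maps.

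Fix an index $o\in\T$. We write $\F=\sigma(z_t:t\ne o)$, $K$ for the support of $z_o$, $\phi$ for its characteristic function, and $\Phi_P$ for the characteristic function of $P$.

\subsection{Completeness and flat directions}

We call $(z_t)$ \emph{complete} if every bounded continuous function $\psi$ with $\E[\psi(z_o)\mid\F]=0$ vanishes on $K$. This is a weak form of bounded completeness, and it involves no moments. The same definition applies to the sources.

For an integer $d\ge0$, let $\mathcal P_d$ be the space of complex polynomials in $M$ variables of degree at most $d$. Let $I_d$ be the subspace of those that vanish on $K$. With $\tau_wq=q(\cdot+w)$, the \emph{flat directions} of degree $d$ are
\[
L_d=\{w\in\R^M:\tau_wI_d\subset I_d\}.
\]
This is a linear subspace (see Appendix~\ref{app:main}). It decreases with $d$, starting from $L_0=\R^M$. For instance, $L_2=\{0\}$ if $K$ is a paraboloid, and $L_2$ is the direction of the axis if $K$ is a circular cylinder.

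\section{Identifiability}

We give two theorems for the general model~\eqref{eq:model}. The first uses polynomial constraints on the signal, and the second uses its support. We then apply them to SNICA and examine the sharpness of the assumptions.

\subsection{Identifiability under polynomial constraints}

Fix $d\ge0$ and consider the following assumptions.
\begin{itemize}
\item (C1) [Tails along flat directions] The function $\lambda\mapsto\log\E e^{\ip{\lambda}{z_o}}$ is finite on $L_d$ and is $o(\|\lambda\|^3)$ as $\lambda\to\infty$ in $L_d$.
\item (C2) [Non-degeneracy] $\E[e^{\ip{\eta}{z_o}}\mid\F]\ne0$ for all $\eta\in L_d+iL_d$. Moreover, either $(z_t)$ is complete, or $\E\|z_o\|^{2d}<\infty$ and
\begin{equation}\label{eq:rank}
\E[q(z_o)e^{i\ip{u}{z_o}}\mid\F]\ne0\qquad\text{for all }u\in\R^M,\ q\in\mathcal P_d\setminus I_d .
\end{equation}
\item (C3) [No white Gaussian component along flat directions] For no $\eta\in L_d$ is the process $(\ip{\eta}{z_t})_{t\in\T}$ distributed as the sum of some process and an independent i.i.d.\ family of non-degenerate Gaussian variables.
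\item (C4) [Access to high frequencies] At least one of the following holds.
\begin{itemize}
\item[(a)] The set $\{\Phi_P\ne0\}$ is dense in $\R^M$.
\item[(b)] There are real polynomials $p_1,\dots,p_J$, almost surely not all zero at $z_o$, such that for each $j$ the expectation $\E[\mathbf 1\{p_j(z_o)\neq0\}e^{\ip{\lambda}{z_o}}]$ is finite for all $\lambda$ in some nonempty open set $\Lambda_j$.
\end{itemize}
\end{itemize}
These are discussed in Section~\ref{sec:appl}. The following theorem is proved in Appendix~\ref{app:main}.

\begin{Theorem}\label{th:main}
Two equivalent models that both satisfy (C1)--(C4), with the same $d$, are translates.
\end{Theorem}

For $d=0$ and $o=t_2$, assumptions (A1)--(A3) imply (C1)--(C4). Thus Theorem~\ref{th:main} contains the theorem of \citet{H21}, including its form for finitely many indices, since $\T$ may be finite. At the other extreme, if the signal is complete and $L_d=\{0\}$, then (C1)--(C3) hold automatically and only (C4) remains.

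\subsection{Identifiability for arbitrary supports}

A typical smooth manifold satisfies no polynomial equation. For such supports we use a lower bound on the characteristic function of the signal instead.
\begin{itemize}
\item (D1) [Dependence] The signal is complete.
\item (D2) [Finite smoothness] For some $k,r>0$, $\int_{\|u\|>r}\|u\|^{-k}|\phi(u)|^{-1}\dd u<\infty$.
\item (D3) [Access to high frequencies] Either (C4a) holds, or the signal has an exponential moment, that is, $\E e^{c\|z_o\|}<\infty$ for some $c>0$.
\end{itemize}
Call $K$ \emph{rigid} if $K+a\subset K$ holds only for $a=0$. The next theorem is proved in Appendix~\ref{app:support}.

\begin{Theorem}\label{th:support}
Two equivalent models that satisfy (D1)--(D3) are translates if one of them has rigid support. Conversely, if a model satisfies (D1)--(D3) and its support $K$ is not rigid, then there are two equivalent models with support $K$ that satisfy (D1)--(D3) and are not translates.
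\end{Theorem}

\subsection{Applications to SNICA}\label{sec:appl}

\paragraph{Assumption (C4)} asks for a property of the noise or of the signal. Part (a) holds for every infinitely divisible noise law, including Gaussian, Laplace, stable and Student laws, and for every noise law with an exponential moment. Part (b) leaves the noise unrestricted. It holds with $J=1$ and $p_1=1$ if the signal has an exponential moment. Since $\Lambda_1$ need not contain the origin, it also holds for every signal with nonnegative coordinates, whatever its tails.

\paragraph{Assumptions (C2) and (D1)} express dependence between indices. Condition~\eqref{eq:rank} is a finite rank condition at each frequency. It is intended for models with finitely many hidden states, where it requires at least $\dim(\mathcal P_d/I_d)$ states. Completeness passes from $(s_t)$ to $(f(s_t))$ for every continuous injective $f$, because $s_t$ and $f(s_t)$ generate the same $\sigma$-field. It can be checked one source at a time.

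\begin{Theorem}\label{th:complete}
A process with independent complete coordinates is complete. A real process $(s_t)$ is complete in each of the following cases.
\begin{itemize}
\item[(i)] For some finite $A\subset\T\setminus\{o\}$, $s_o=m+e$, where $m$ is a function of $(s_t)_{t\in A}$ whose law has support $\R$, and $e$ is independent of $(s_t)_{t\in A}$, with a density and a nowhere vanishing characteristic function.
\item[(ii)] For some $t,t'$, the vector $(s_o,s_t,s_{t'})$ is multivariate Student with a nonsingular scale matrix whose $(o,t)$ entry is nonzero.
\end{itemize}
\end{Theorem}

Case (i) includes the stationary autoregressions $s_t=as_{t-1}+e_t$, $0<|a|<1$, with Gaussian, Laplace, Student or Cauchy innovations. Case (ii) covers $t$-processes.

\paragraph{Assumptions (C1) and (C3)} are void when $L_d=\{0\}$. This can be read off the Jacobian $J_f$ if $f$ is semialgebraic, as are polynomial maps and networks with ReLU, leaky ReLU or spline activations. Say that $f$ has a \emph{constant tangent direction} if some $w\ne0$ belongs to the range of $J_f(s)$ for almost every $s$.

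\begin{Theorem}\label{th:semialg}
Consider the models $z_t=f(s_t)$, of any latent dimension $N<M$, in which $(s_t)$ is complete with a positive marginal density, and $f$ is continuous, injective and semialgebraic, with no constant tangent direction. Two equivalent models of this kind that satisfy (C4) are translates.

Suppose in addition that $\R^N$ is a finite union of $N$-dimensional convex polyhedra $S_j$ containing no line, that $f$ is affine on each $S_j$, and that the sets $f(S_j)$ have distinct affine hulls. Then (C4) holds, whatever the tails of the sources and the law of the noise.
\end{Theorem}

The map $f(s)=(s,\|s\|_1)$, for which $M=N+1$, meets all these conditions.

\paragraph{Assumption (D2) and rigidity} are generic when $M>N$. Following \citet{HSY92}, we say that a property holds for \emph{almost every} $f\in\mathcal C^k(\R^N,\R^M)$ if there is a random function $\xi$, with values in a compact subset of this space, such that for every $f_0$ the function $f_0+\xi$ almost surely has the property. Our $\xi$ vanishes outside a cube and can be taken arbitrarily small. In the next theorem, only the true model has to be generic or complete.

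\begin{Theorem}\label{th:generic}
Let $M\ge N+1$ and $2\le k<\infty$. Let $(s_t)$ be complete, with a continuous positive marginal density. For almost every $f\in\mathcal C^k(\R^N,\R^M)$, the following holds whenever $f$ is a proper embedding.

Consider the model with signal $f(s_t)$ and noise law $P$, and any equivalent model whose signal lies in the image of a proper continuous injection $\R^N\to\R^M$. If $P$ satisfies (C4a), or if both signals have an exponential moment, then the two models are translates.
\end{Theorem}

\subsection{Sharpness of the assumptions}

\begin{Theorem}\label{th:sharp}
Let $\T=\Z$.
\begin{itemize}
\item[(i)] There are two equivalent models that are not translates, whose signals are stationary two-state hidden Markov processes satisfying (A2), (A3) and the bound in (A1) with $\rho=3$.
\item[(ii)] For every $\beta\in(0,1)$ there are two equivalent models that are not translates, whose signals are stationary and complete, with $L_d=\{0\}$ for large $d$ and $\E\exp(\|z_o\|^\beta)<\infty$.
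\end{itemize}
\end{Theorem}

By (i), the $o(\|\lambda\|^3)$ in (C1) cannot be replaced by $O(\|\lambda\|^3)$. By (ii), assumption (C4) cannot be dropped, and its exponential moments cannot be replaced by stretched exponential ones.

\section{Related work}

The closest result is Theorem~1 of \citet{H21}, which builds on \citet{GR16} and \citet{GLL20,GLL22}. From this line of work we take the comparison of characteristic functions near the origin and the treatment of the flat directions: zeros are matched, and the remaining factor is shown to be Gaussian. White Gaussian components appear in \citet{GLL20} in the study of real Markov chains. \citet{CGL23} use the geometry of the support to verify a non-degeneracy condition, and keep the tail condition. \citet{CGL24} allow any finite $\rho$ in the special case of repeated measurements. Other identifiability results for deep generative models take the noise law as known \citep{K20,K22}.

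Completeness is a standard tool for measurement error models \citep{HS08,HS12,W15}. Those works use conditional independence or regression structure, together with injectivity of the noise operator. We assume no Markov property, and the coordinates of the noise may be dependent. Fourier transforms of generalized functions were used for errors-in-variables regression by \citet{S07} and \citet{Z09}. The arguments for products and for case (i) in Theorem~\ref{th:complete} are classical \citep{LR76,M93,DH11}. The construction for Theorem~\ref{th:sharp}(i) is related to the observation of \citet{RS83}, refined by \citet{M99}, that convolution can make a signed measure positive. Here it has to be carried out at a critical rate of decay.

\paragraph{Limitations}
For $d>0$, assumption (C2) asks for dependence that (A2) does not provide, and heavy-tailed hidden Markov sources with few states are not covered. Theorem~\ref{th:generic} concerns finite smoothness and does not decide the case of a given analytic mixing function, such as a $\tanh$ network. We do not know whether (D2) can be omitted for all manifolds. When the signal has support $\R^M$, our only gains are the weaker forms (C1)--(C3) of (A1)--(A3). The noise is still additive and independent of the signal, and we do not study estimation.

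\section{Conclusion}

For general signals, the tail condition in the identifiability theory of SNICA is essentially optimal. Under dimension reduction and sufficiently rich dependence, it can be removed together with the non-Gaussianity condition. This holds for all semialgebraic mixing functions without a constant tangent direction and for almost all $\mathcal C^k$ ones, and it brings heavy-tailed source models within the scope of the theory.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

Objects attached to the second model carry a tilde. For a finitely supported family $v=(v_t)_{t\ne o}$ in $\R^M$, put
\[
e_v=\exp\Big(i\sum_t\ip{v_t}{z_t}\Big),\qquad \Phi(u,v)=\E[e^{i\ip{u}{z_o}}e_v].
\]
An integrable variable $Y$ satisfies $\E[Y\mid\F]=0$ if and only if $\E[Ye_v]=0$ for all $v$. Equivalence of the models means that
\begin{equation}\label{eq:equiv}
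\Phi(u,v)\,\Phi_P(u)\prod_t\Phi_P(v_t)=\tilde\Phi(u,v)\,\Phi_{\tilde P}(u)\prod_t\Phi_{\tilde P}(v_t).
\end{equation}
On a small open ball centred at $0$, the function $h=\Phi_P/\Phi_{\tilde P}$ is continuous and has no zero. For $u$ and all $v_t$ in this ball,
\begin{equation}\label{eq:h}
\tilde\Phi(u,v)=h(u)\,h_v\,\Phi(u,v),\qquad\text{where } h_v=\prod_th(v_t).
\end{equation}
We use two lemmas, proved at the end of this section. The first is a multivariate, piecewise form of a classical uniqueness theorem for characteristic functions, which goes back to \citet{M38}.

\begin{Lemma}\label{lem:local}
Let $y$ be a random vector that satisfies (C4b) in place of $z_o$.
\begin{itemize}
\item[(i)] If $Y$ is square integrable and $\E[Ye^{i\ip{u}{y}}]=0$ for all $u$ in a nonempty open set, then $\E[Y\mid y]=0$.
\item[(ii)] A probability law whose characteristic function agrees with that of $y$ near $0$ is the law of $y$.
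\end{itemize}
If $z_o$ satisfies (C4b), then so does $(z_{t_1},\dots,z_{t_m})$ for all $t_1,\dots,t_m$.
\end{Lemma}

\begin{Lemma}\label{lem:global}
Suppose that $\E[e^{i\ip{u}{z_o}}\mid\F]\ne0$ for all $u\in\R^M$. Suppose also that $P$ satisfies (C4a), or that both signals have an exponential moment. Then $h$ extends to a continuous function on $\R^M$, nonzero on a dense set, such that \eqref{eq:h} and $\Phi_P=h\Phi_{\tilde P}$ hold everywhere. If the first hypothesis holds for both models, then $h$ has no zero.
\end{Lemma}

If either noise law satisfies (C4a), label the models so that $P$ does, apply Lemma~\ref{lem:global}, and set $\Omega=\R^M$. Otherwise both signals satisfy (C4b), and we let $\Omega$ be the small ball above. In both cases $h$ is continuous without zeros on $\Omega$, and \eqref{eq:h} holds there. Exchanging the models replaces $h$ by $1/h$.

Call $v$ \emph{admissible} if all $v_t$ lie in $\Omega$. By Lemma~\ref{lem:local}(i) in the second case, and trivially in the first, each model has the following property:
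\begin{equation}\label{eq:test}
Y\in L^2\ \text{ and }\ \E[Ye_v]=0\text{ for all admissible }v\quad\Longrightarrow\quad\E[Y\mid\F]=0 .
\end{equation}
From now on we write $I$ and $L$ for $I_d$ and $L_d$, and $D=-i\nabla$.

\paragraph{Step 1: differential equations for $h$.}
We claim that, in the sense of distributions on $\Omega$,
\begin{equation}\label{eq:pde}
\tilde q(z+D)\,h=0\qquad\text{for all }\tilde q\in\tilde I,\ z\in K .
\end{equation}
The function $\tilde\Phi(\cdot,v)$ is the Fourier transform of a finite measure carried by $\tilde K$. It is therefore annihilated by $\tilde q(D)$. By \eqref{eq:h}, for every admissible $v$,
\begin{equation}\label{eq:pde0}
\tilde q(D)\big[h\,\Phi(\cdot,v)\big]=0\quad\text{on }\Omega .
\end{equation}

Suppose first that $(z_t)$ is complete. For $\chi\in\mathcal C_c^\infty(\Omega)$, the function
\[
\psi(z)=\int(\tilde q(-D)\chi)(u)\,h(u)\,e^{i\ip{u}{z}}\dd u
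\]
is bounded and continuous. By \eqref{eq:pde0} and Fubini's theorem, $\E[\psi(z_o)e_v]=0$ for all admissible $v$. By \eqref{eq:test} and completeness, $\psi$ vanishes on $K$. Since $\chi$ is arbitrary, for every $z\in K$ we have
\[
0=\tilde q(D)\big[h\,e^{i\ip{\cdot}{z}}\big]=e^{i\ip{\cdot}{z}}\,\tilde q(z+D)h,
\]
which is \eqref{eq:pde}.

Suppose instead that $\E\|z_o\|^{2d}<\infty$ and that \eqref{eq:rank} holds. Let $b_1,\dots,b_r$ be a basis of a complement of $I$ in $\mathcal P_d$. There are $c_1,\dots,c_r\in\mathcal P_d$ such that $\tilde q(z+w)=\sum_kb_k(z)c_k(w)$ for all $z\in K$ and all $w$. The functions $B_{k,v}(u)=\E[b_k(z_o)e^{i\ip{u}{z_o}}e_v]$ are of class $\mathcal C^d$, and
\[
\tilde q(D)\big[h\,\Phi(\cdot,v)\big]=\sum_{k=1}^rB_{k,v}\;c_k(D)h .
\]
For smooth $h$, this is differentiation under the expectation. It extends to continuous $h$ by mollification, as an identity between distributions of order at most $d$.

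Fix $u_0\in\Omega$. By \eqref{eq:rank} and \eqref{eq:test}, the vectors $(B_{k,v}(u_0))_{k\le r}$, with $v$ admissible, span $\C^r$. Choose $r$ of them that form a basis. Near $u_0$ the corresponding matrix has a $\mathcal C^d$ inverse, so \eqref{eq:pde0} gives $c_k(D)h=0$ near $u_0$ for every $k$. This proves \eqref{eq:pde}.

\paragraph{Step 2: the directions that are not flat.}
Let $G=\{w\in\C^M:\tau_wI\subset I\}$. Since $I$ has finite dimension, the inclusion is an equality, and $G$ is a group. If $w\in G$, $q\in I$ and $z\in K$, then the polynomial $\zeta\mapsto q(z+\zeta w)$ vanishes on $\Z$, hence on $\C$. Thus $G$ is a complex subspace. It is stable under conjugation because $I$ is. Therefore $L$ is a real subspace and $G=L+iL$.

Let $\mathcal J$ be the polynomial ideal generated by all $\tau_z\tilde q$ with $\tilde q\in\tilde I$ and $z\in K$. By \eqref{eq:pde}, $p(D)h=0$ for every $p\in\mathcal J$. The complex zero set of $\mathcal J$ is
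\[
W=\{w\in\C^M:\tau_w\tilde I\subset I\}.
\]
Since $h\not\equiv0$, we have $1\notin\mathcal J$, and Hilbert's Nullstellensatz gives $W\neq\emptyset$. Hence $\dim\tilde I\le\dim I$, and by symmetry the dimensions are equal. It follows that $\tau_w\tilde I=I$ for all $w\in W$, so $W$ is a coset of $G$. Being stable under conjugation, $W$ contains a real point $w$. Replace $(\tilde z_t,\tilde\varepsilon_t)$ by $(\tilde z_t-w,\tilde\varepsilon_t+w)$, which preserves all the assumptions. We then have $\tilde I=I$, $\tilde L=L$ and $W=G$.

Let $n\in L^\perp$. The linear form $\ip{n}{\cdot}$ vanishes on $W$, so by the Nullstellensatz some power of it lies in $\mathcal J$. Thus $\partial_n^{\,k}h=0$ for some $k$. By mollification, $h$ is a polynomial on each segment of $\Omega$ parallel to $n$. By symmetry, so is $1/h$. Hence $h$ is constant on these segments. If $\Pi$ denotes the orthogonal projection onto $L$, we obtain
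\begin{equation}\label{eq:proj}
h(u)=h(\Pi u),\qquad u\in\Omega .
\end{equation}

\paragraph{Step 3: the flat directions.}
This step adapts the argument of \citet{GLL20} and \citet{H21}. By (C1), the functions $\Phi(\cdot,v)$ and $\tilde\Phi(\cdot,v)$ extend from $L$ to entire functions on $G$. For admissible $v$, \eqref{eq:h} and analytic continuation give
\[
\tilde\Phi(u,v)\,\phi(u)=h_v\,\Phi(u,v)\,\tilde\phi(u),\qquad u\in G .
\]
Given $u_0\in G$, (C2) and \eqref{eq:test} provide an admissible $v$ with $\Phi(u_0,v)\neq0$. So $\tilde\phi/\phi$ extends holomorphically near $u_0$. The same is true of $\phi/\tilde\phi$. Therefore $\tilde\phi=e^Q\phi$ on $G$, where $Q$ is entire and $Q(0)=0$, and $h=e^Q$ on $\Omega\cap L$.

Fix $u\in G$. On the circle $|\zeta|=r$, the function $\log|\phi(\zeta u)|$ is bounded above by $o(r^3)$, by (C1). Its mean is nonnegative, by Jensen's formula. The mean of its absolute value is therefore $o(r^3)$. The same holds for $\tilde\phi$, and hence for $\operatorname{Re}Q(\zeta u)$. For $k\ge1$, the homogeneous part $Q_k$ of degree $k$ satisfies
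\[
Q_k(u)\,r^k=\frac1\pi\int_0^{2\pi}\operatorname{Re}Q(re^{i\theta}u)\,e^{-ik\theta}\dd\theta=o(r^3).
\]
Thus $Q$ has degree at most two. Since $h(-u)=\overline{h(u)}$, we have $Q(u)=i\ip{c}{u}+\ip{u}{Su}$, with $c\in L$ and $S$ a real symmetric operator on $L$.

Suppose that $S\eta=-\sigma\eta$ for a unit vector $\eta\in L$ and some $\sigma>0$. Restrict \eqref{eq:h} to multiples of $\eta$. Both sides are entire in the coefficients, by (C1) and H\"older's inequality, so the identity holds for all real coefficients. It says that $(\ip{\eta}{\tilde z_t})$ is distributed as $(\ip{\eta}{z_t})$ plus independent i.i.d.\ $\mathcal N(\ip{c}{\eta},2\sigma)$ variables. This contradicts (C3). Positive eigenvalues are excluded by symmetry, so $S=0$.

\paragraph{Step 4: conclusion.}
By \eqref{eq:proj}, $h(u)=e^{i\ip{c}{u}}$ on $\Omega$. After one more translation, $h=1$. If $\Omega=\R^M$, the two models coincide by Lemma~\ref{lem:global}. Otherwise, \eqref{eq:h} and Lemma~\ref{lem:local}(ii) show that the signals have the same law. By Lemma~\ref{lem:local}(i) with $Y=1$, the set $\{\phi\ne0\}$ is dense. Hence $\phi\Phi_P=\phi\Phi_{\tilde P}$ implies $P=\tilde P$. \hfill$\square$

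\paragraph{Proof of Lemma~\ref{lem:local}.}
For a real vector $\lambda$ and an integer $k\ge1$, define
\[
\psi_k(x)=\Big[(1+\sin r)\Big(\frac{\sin r}{r}\Big)^2\Big]^k,\qquad r=\frac{\ip{\lambda}{x}}{k}.
\]
This is the Fourier transform of a finite measure on the segment $[-3\lambda,3\lambda]$, and $\psi_k(x)\to e^{\ip{\lambda}{x}}$ as $k\to\infty$. The bracket is at most $e^r$ for $r\ge0$, at most $1$ for $-\pi\le r\le0$, and at most $2/\pi^2$ for $r<-\pi$. Hence
\[
0\le\psi_k(x)\le1+e^{\ip{\lambda}{x}}.
\]
Let $\kappa$ be a strictly positive Schwartz function whose Fourier transform is supported in a small ball centred at $0$. One can take the convolution of a Gaussian density with $|g|^2$, where $g\ne0$ has a smooth Fourier transform with small support. Fix $j$ and put $\omega=p_j^2\kappa$. This is a Schwartz function with spectrum in the same ball, and $0\le\omega\le C\,\mathbf 1\{p_j\ne0\}$.

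We may assume that $\Lambda_j$ is a bounded ball. Let $\lambda$ range over $\theta\Lambda_j$, for a small $\theta\in(0,1/2]$. Then $\omega(y)e^{\ip{\lambda}{y}}$ is square integrable, and the spectrum of $\omega\psi_k$ lies in any prescribed neighbourhood of $0$.

(i) Absorbing a factor $e^{i\ip{u_0}{y}}$ into $Y$, we may assume that the open set contains $0$. Then $\E[Y\omega(y)\psi_k(y)]=0$ for all $k$. By dominated convergence, $\E[Y\omega(y)e^{\ip{\lambda}{y}}]=0$ for all $\lambda\in\theta\Lambda_j$. By uniqueness of the Laplace transform, $\omega(y)\E[Y\mid y]=0$. Almost surely $p_j(y)\ne0$ for some $j$, so $\E[Y\mid y]=0$.

(ii) Let $\mu$ be the law of $y$ and $\mu'$ the other law. Then $\int\omega\psi_k\dd\mu'=\int\omega\psi_k\dd\mu$. By Fatou's lemma, $\omega e^{\ip{\lambda}{\cdot}}$ is $\mu'$-integrable. By dominated convergence, $\omega\mu$ and $\omega\mu'$ have the same Laplace transform on $\theta\Lambda_j$, so they are equal. Thus $\mu'=\mu$ on $\bigcup_j\{p_j\neq0\}$. This set has $\mu$-measure one, so $\mu'=\mu$.

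For the last assertion, use the polynomials $\prod_{l\le m}p_{j_l}(z_{t_l})$, the open sets $\prod_{l\le m}(\Lambda_{j_l}/m)$ and H\"older's inequality. \hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:global}.}
We first find a dense open set $U\ni0$ and a continuous function $h$ without zeros on $U$, such that $\Phi_P=h\Phi_{\tilde P}$ on $U$ and \eqref{eq:h} holds for arguments in $U$. Note that for any such set $U$ and any $u_0\in\R^M$, the first hypothesis and continuity provide a $v$ with entries in $U$ and $\Phi(u_0,v)\ne0$.

Under (C4a), take $U=\{\Phi_P\ne0\}$. For $u_0\in U$ and $v$ as above, the left side of \eqref{eq:equiv} is nonzero. So $\Phi_{\tilde P}$ has no zero in $U$, and we take $h=\Phi_P/\Phi_{\tilde P}$.

If both signals have an exponential moment, their characteristic functions are real analytic. The identity
\[
\tilde\Phi(u,v)\,\phi(u)\prod_t\phi(v_t)=\Phi(u,v)\,\tilde\phi(u)\prod_t\tilde\phi(v_t)
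\]
holds near $0$ by \eqref{eq:h}, hence everywhere. We take $U=\{\phi\tilde\phi\ne0\}$ and $h=\tilde\phi/\phi$. The relation $\Phi_P=h\Phi_{\tilde P}$ on $U$ is \eqref{eq:equiv} with $v=0$.

Now let $u_0\in\R^M$ and choose $v$ as above. For $u\in U$ near $u_0$ we have $h(u)=\tilde\Phi(u,v)/(h_v\Phi(u,v))$, and the right side is continuous near $u_0$. So $h$ extends continuously to $\R^M$, and both identities extend by density. Finally, $h(u_0)=0$ would give $\tilde\Phi(u_0,v)=0$ for all $v$, which is excluded if the second model satisfies the first hypothesis. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:support}}\label{app:support}

Write a Schwartz function $g$ as $g(y)=\int\check g(u)e^{i\ip{u}{y}}\dd u$. The following lemma asks neither (D1) nor (D2) of the second model.

\begin{Lemma}\label{lem:support}
Suppose that Lemma~\ref{lem:global} applies and that the first model satisfies (D1) and (D2). Then $\nu(g)=\int\check g\,h$ defines a nonzero tempered distribution, and $K+\supp\nu\subset\tilde K$.
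\end{Lemma}

To prove the theorem, label the models so that Lemma~\ref{lem:global} applies, which is possible by (D1) and (D3). Then $h$ has no zero, so the conclusion of Lemma~\ref{lem:global} also holds with the models exchanged and $h$ replaced by $1/h$. Lemma~\ref{lem:support}, which uses only this conclusion, gives distributions $\nu$ and $\tilde\nu$ associated with $h$ and $1/h$.

For $w\in\supp\nu$ and $\tilde w\in\supp\tilde\nu$, translation by $w+\tilde w$ maps each of $K$ and $\tilde K$ into itself. By rigidity, $\tilde w=-w$. Both supports are therefore single points. A distribution supported at a point is a finite combination of derivatives of a Dirac mass, so $h(u)e^{-i\ip{w}{u}}$ and its reciprocal are both polynomials. Hence $h(u)=e^{i\ip{w}{u}}$, and the models are translates.

For the converse, let $K+a\subset K$ with $a\ne0$. Let $(w_t)$ be i.i.d., independent of everything else, and equal to $0$ or $a$ with probabilities $2/3$ and $1/3$. Their characteristic function $b$ satisfies $1/3\le|b|\le1$. The models $(z_t,\varepsilon_t+w_t)$ and $(z_t+w_t,\varepsilon_t)$ are equivalent, have support $K$, and satisfy (D2) and (D3). They are not translates, because $|b\phi|\not\equiv|\phi|$.

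It remains to show that $\tilde z_t=z_t+w_t$ is complete. Let $\psi$ be bounded and continuous with $\E[\psi(\tilde z_o)\mid\tilde\F]=0$, and put $\psi_1=\frac23\psi+\frac13\psi(\cdot+a)$. Then $\E[\psi_1(z_o)e_v]\prod_tb(v_t)=0$ for all $v$, so $\psi_1=0$ on $K$. Thus $\psi(z)=-\frac12\psi(z+a)$ for $z\in K$. This gives $\sup_K|\psi|\le\frac12\sup_K|\psi|$, so $\psi=0$ on $K$. \hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:support}.}
The function $h$ is continuous, $h(0)=1$, and $|h|\le1/|\phi|$ by \eqref{eq:h}. By (D2), $\check gh$ is integrable and $\nu$ is a nonzero tempered distribution. Let $g\in\mathcal C^\infty_c$ vanish on $\tilde K$, and define the bounded continuous function
\[
\psi(z)=\int\check g(u)h(u)e^{i\ip{u}{z}}\dd u=\nu\big(g(z+\cdot)\big).
\]
Integrating \eqref{eq:h} against $\check g$ gives $0=\E[g(\tilde z_o)\tilde e_v]=h_v\,\E[\psi(z_o)e_v]$. Since $h$ is nonzero on a dense set, $\E[\psi(z_o)\mid\F]=0$. By completeness, $\psi=0$ on $K$. Consequently, if $z\in K$ and $z+w\notin\tilde K$, then $\nu$ vanishes near $w$. \hfill$\square$

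\subsection{Proof of Theorem~\ref{th:complete}}

Let $\psi$ be bounded and continuous, with $\E[\psi(s_o)\mid s_t,\ t\ne o]=0$.

Suppose that the coordinates are independent and complete. For $i\ge2$, let $Y_i$ be a bounded function of $(s_t^{(i)})_{t\ne o}$. The function
\[
\psi_1(x)=\E\Big[\psi(x,s_o^{(2)},\dots,s_o^{(N)})\prod_{i\ge2}Y_i\Big]
\]
is bounded and continuous, and $\E[\psi_1(s_o^{(1)})\mid s_t^{(1)},\ t\neq o]=0$ by independence. So $\psi_1(x)=0$ for every $x$ in the support of $s_o^{(1)}$. Since the $Y_i$ are arbitrary, $\psi(x,\cdot)$ satisfies the hypothesis for the remaining $N-1$ coordinates. We conclude by induction.

For (i) and (ii) we use Wiener's theorem \citep[Chapter~9]{R91}: if $\gamma\in L^1(\R)$ has a nowhere vanishing Fourier transform, and $\psi$ is bounded with $\psi*\gamma=0$, then $\psi=0$ almost everywhere.

In case (i), the continuous function $x\mapsto\E\psi(x+e)$ vanishes almost surely at $x=m$, hence everywhere. Wiener's theorem gives $\psi=0$.

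In case (ii), given $(s_t,s_{t'})=y$, the variable $s_o$ is distributed as $\ell(y)+\sigma(y)e$. Here $e$ is a Student variable, $\ell$ is a nonconstant affine function, and $\sigma$ is continuous, positive and constant on each member of a family of ellipses. By continuity, $\E\psi(\ell(y)+\sigma(y)e)=0$ for all $y$. Letting $y$ run over one ellipse shows that, for some $\sigma>0$, the function $x\mapsto\E\psi(x+\sigma e)$ vanishes on an interval. This function is real analytic, because the Student density extends holomorphically to a strip with an integrable bound. So it vanishes everywhere. A Student law is a scale mixture of centred Gaussian laws and thus has a positive characteristic function. Wiener's theorem gives $\psi=0$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:semialg}}\label{app:semialg}

We use the following facts \citep[Chapter~2]{BCR98}. A semialgebraic map on $\R^N$ is $\mathcal C^1$ outside a closed semialgebraic null set. A semialgebraic set of positive measure has an interior point. The real Zariski closure $Z$ of $f(\R^N)$ is a finite union of submanifolds of dimension at most $N$.

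The Jacobian $J_f$ has rank $N$ almost everywhere. Otherwise it would have constant rank less than $N$ on some open set, which contradicts injectivity.

Take $d$ so large that $Z$ is defined by polynomials of degree at most $d$. Since $f(\R^N)\subset K\subset Z$, every $w\in L_d$ satisfies $f(s)+\zeta w\in Z$ for all $s\in\R^N$ and $\zeta\in\R$. The map $(s,\zeta)\mapsto f(s)+\zeta w$ therefore has rank at most $N$ wherever it is $\mathcal C^1$. So $w$ lies in the range of $J_f(s)$ for almost every $s$, and hence $w=0$. Thus $L_d=\{0\}$ in both models for large $d$. The signals are complete, and Theorem~\ref{th:main} applies.

For the second assertion, let $H_j$ be the affine hull of $f(S_j)$. These are distinct affine subspaces of dimension $N$. For $l\ne j$, choose a real affine function $\ell_{jl}$ that vanishes on $H_l$ but not identically on $H_j$, and put $p_j=\prod_{l\ne j}\ell_{jl}$. Then $p_j(f(s))\ne0$ for almost every $s\in S_j$, and $p_j(z_o)\neq0$ implies $z_o\in f(S_j)$. The polyhedron $f(S_j)$ contains no line, so $\ip{\lambda}{\cdot}$ is bounded above on it for every $\lambda$ in a nonempty open cone. This is (C4b). \hfill$\square$

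\subsection{Proof of Theorem~\ref{th:generic}}

Let $p$ be the density of $s_o$, and let $\Delta_0=[0,1]^N$. Let $b:\R^N\to[0,1]$ be smooth, positive in the interior of $\Delta_0$ and zero elsewhere. For a dyadic cube $\Delta\subset\Delta_0$, let $b_\Delta$ be $b$ rescaled to $\Delta$. Fix $\epsilon\in(0,1]$ and set
\[
\xi=\epsilon\,b\,\pi+\epsilon\sum_{n\ge1}2^{-n(k+1)}\sum_{\Delta\text{ of side }2^{-n}}a_\Delta b_\Delta .
\]
Here $a_\Delta\in\R^M$, and $\pi:\R^N\to\R^M$ is a polynomial map of degree at most $M$. The coordinates of the $a_\Delta$ and the coefficients of $\pi$ are independent and uniform on $[-1,1]$. The series converges in $\mathcal C^k$, uniformly in these variables, so $\xi$ takes values in a compact set. Fix $f_0\in\mathcal C^k$ and let $f=f_0+\xi$.

\paragraph{Step 1: geometric properties.}
Fix distinct interior points $y_0,\dots,y_M$ of $\Delta_0$. Because of the term $b\pi$, the vector $(f(y_0),\dots,f(y_M))$ has a density, and so does the $2$-jet of $f$ at $y_0$. The following properties therefore hold almost surely.
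\begin{itemize}
\item[(G1)] The set $f(\Delta_0)$ lies in no hyperplane. Indeed, the points $f(y_j)$ are affinely independent.
\item[(G2)] No $a\ne0$ satisfies $f(\R^N)+a\subset f(\R^N)$. Otherwise, for a large integer $m$, the points $f(y_j)+ma$ would lie outside the bounded set $f(\Delta_0)$, hence in $f_0(\R^N)$. Then $(f(y_j))_j$ would belong to the image of the $\mathcal C^1$ map $(c,\sigma_0,\dots,\sigma_M)\mapsto(f_0(\sigma_j)+c)_j$. This image is a null set, since $M+N(M+1)<M(M+1)$.
\item[(G3)] The union over $s$ of the normal spaces $(\operatorname{range}J_f(s))^\perp$ has an interior point. Indeed, given $J_f(y_0)$, choose a normal vector $\eta\ne0$. The Hessian of $\ip{\eta}{f}$ at $y_0$ has a conditional density, so it is almost surely invertible. By the implicit function theorem, $\ip{\eta'}{f}$ has a critical point for every $\eta'$ near $\eta$.
\end{itemize}

\paragraph{Step 2: (D2) holds almost surely.}
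For $\theta\in(0,1)$, let $A_\theta$ be the event that $\ip{\eta}{f}$ has oscillation at least $\theta$ on $\Delta_0$ for every unit vector $\eta$. By (G1) and compactness of the sphere, the probability of $A_\theta$ tends to one as $\theta\to0$. Recall that $\phi(u)=\int e^{i\ip{u}{f(s)}}p(s)\dd s$. We show that
\begin{equation}\label{eq:small}
\E_\xi\big[\mathbf 1_{A_\theta}\,|\phi(u)|^{-1}\big]\le C\|u\|^{k+N}\qquad\text{for }\|u\|\ge3/\theta .
\end{equation}
By Fubini's theorem, (D2) then holds almost surely, with exponent $k+N+M+1$.

Let $\Lambda$ be a deterministic Lipschitz constant on $\Delta_0$ for $f$, valid for all values of the random coefficients. Let $n\ge1$ be minimal with $\|u\|2^{-n}(\Lambda\sqrt N+\sqrt M)\le1/50$. Let $g$ be $f$ with the terms of level $n$ removed. If $s$ and $s'$ lie in the same cube of side $2^{-n}$, then
\begin{equation}\label{eq:phase}
|\ip{u}{f(s)-g(s')}|\le1/50 .
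\end{equation}
On $A_\theta$, the oscillation of $\ip{u}{g}$ on $\Delta_0$ exceeds $\pi/2$. Condition on any $g$ with this property. The coefficients of level $n$ remain independent and uniform. Choose $\sigma_1,\sigma_2\in\Delta_0$ with $\ip{u}{g(\sigma_2)-g(\sigma_1)}=\pi/2$. These points lie in distinct cubes $\Delta_1,\Delta_2$ of side $2^{-n}$.

Choose $l$ with $|u_l|\ge\|u\|/\sqrt M$, and let $\alpha_j$ be the $l$-th coordinate of $a_{\Delta_j}$. Condition on all the other coefficients. Then $\phi(u)=F(\alpha)=c_0+\gamma_1(\alpha_1)+\gamma_2(\alpha_2)$, where
\[
\gamma_j'(\alpha_j)=iu_l\,\epsilon\,2^{-n(k+1)}\int b_{\Delta_j}(s)\,e^{i\ip{u}{f(s)}}p(s)\dd s .
\]
By \eqref{eq:phase}, after a common rotation, the arguments of $\gamma_1'$ and $\gamma_2'$ stay within $1/50$ of $0$ and $\pi/2$ respectively. Their moduli are at least $\delta=c\|u\|^{-k-N}$, where $c>0$ is deterministic and independent of $u$. It follows that $|F(\alpha)-F(\alpha')|\ge\frac\delta2\|\alpha-\alpha'\|$ on $[-1,1]^2$.

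If $\alpha^*$ minimizes $|F|$ on this square, then
\[
|F(\alpha)|\ge\tfrac12|F(\alpha)-F(\alpha^*)|\ge\tfrac\delta4\|\alpha-\alpha^*\|.
\]
The function $1/\|\alpha\|$ is locally integrable in the plane, so the mean of $1/|F|$ is at most $C/\delta$. This proves \eqref{eq:small}.

\paragraph{Step 3: $h$ is a polynomial, up to translation.}
Let $f$ be a proper embedding that satisfies (G2), (G3) and (D2). Then $K=f(\R^N)$. Let $\tilde f$ be the proper continuous injection attached to the second model. Its image is closed and so contains $\tilde K$. By Lemmas~\ref{lem:global} and~\ref{lem:support}, $K+w\subset\tilde f(\R^N)$ for every $w\in\supp\nu$.

For such a $w$, the map $\tilde f^{-1}\circ(f+w)$ is a proper continuous injection of $\R^N$ into itself. Its image is closed, and it is open by invariance of domain. Hence $K+w=\tilde f(\R^N)$. By (G2), at most one $w$ has this property. After translating the second model, $\supp\nu=\{0\}$, so $h$ is a polynomial.

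\paragraph{Step 4: $h$ is constant.}
Suppose that $h$ has degree $m\ge1$, and let $h_{\rm top}$ be its homogeneous part of degree $m$. Let $\mu$ and $\tilde\mu$ be the laws of $z_o$ and $\tilde z_o$. Since $\tilde\phi=h\phi$, we have $\int g\dd\tilde\mu=\int h(D)g\dd\mu$ for all $g\in\mathcal C_c^\infty$.

Because $f$ is an embedding, the preimage of the ball $B(f(s),r)$ lies within distance $O(r)$ of $s$ as $r\to0$. By the Lebesgue--Besicovitch differentiation theorem, for almost every $s$,
\[
\tilde\mu\big(B(f(s),r)\big)=O\big(\mu(B(f(s),r))\big)=O(r^N).
\]
Fix such an $s$ and put $g_r(y)=g((y-f(s))/r)$. Then $r^{m-N}\int g_r\dd\tilde\mu\to0$. On the other hand, the substitution $s'=s+r\sigma$ and dominated convergence give
\[
r^{m-N}\int h(D)g_r\dd\mu\ \longrightarrow\ p(s)\int_{\R^N}\big(h_{\rm top}(D)g\big)(J_f(s)\sigma)\dd\sigma .
\]
So $h_{\rm top}(D)g$ has integral zero over the tangent space, for every $g$.

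Take $g(y)=g_1(y')g_2(y'')$ in orthogonal tangent and normal coordinates, with $\int g_1=1$. We get $(h_{\rm top}(0,D'')g_2)(0)=0$ for all $g_2$, so $h_{\rm top}$ vanishes on the normal space at $s$. By continuity this holds for every $s$. By (G3), $h_{\rm top}=0$, a contradiction. Hence $h=1$ and the models coincide. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:sharp}}

\paragraph{Part (i).}
We take $M=1$ and construct emission laws whose characteristic functions are even real functions multiplied by $e^{-iu^3/3}$. Define
\[
T[B](x)=\frac1{2\pi}\int_\R B(u)\,e^{iu^3/3+iux}\dd u .
\]
For the even real functions $B$ used below, $T[B]$ is real and $\int T[B](x)e^{iux}\dd x=B(u)e^{-iu^3/3}$.

There is a nonzero entire function $A$ such that, for some $a,b,C_0>0$ and all real $u,\lambda$,
\begin{equation}\label{eq:GS}
|A(u+i\lambda)|\le C_0\exp(-a|u|^3+b|\lambda|^3).
\end{equation}
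This is the nontriviality of the space $S_{1/3}^{2/3}$ \citep[Chapter~IV]{GS68}. Replace $A$ by a multiple of the even part of $A(\zeta)\overline{A(\bar\zeta)}$. We may then assume that $A$ is even and nonnegative on $\R$, with integral one.

Let $B$ be any entire function that satisfies \eqref{eq:GS}. Shift the contour in $T[B]$ to $\R+i\lambda$, and use $u^2|\lambda|\le\frac a2|u|^3+C|\lambda|^3$. This gives $|T[B](x)|\le CC_0\exp(C|\lambda|^3-\lambda x)$. Optimizing in $\lambda$, we obtain
\begin{equation}\label{eq:decay}
|T[B](x)|\le CC_0\exp(-\kappa|x|^{3/2}),
\end{equation}
where $C$ and $\kappa>0$ depend only on $a$ and $b$. Below, $C$ and $\kappa$ may change from line to line but never depend on $c$.

\emph{Almost positive functions.} For $c\ge1$, let
\[
\chi_c(u)=\int_{-c}^cA(u-y)\dd y,\qquad B_c(u)=e^{-cu^2}\chi_c(u),\qquad k_c=T[B_c],\qquad g_c=T[e^{-cu^2}].
\]
The substitution $u=w-ic$ gives $g_c(x)=e^{2c^3/3+cx}\operatorname{Ai}(x+c^2)$. The Airy function is positive on $[0,\infty)$ and bounded by one on $\R$, so $g_c\ge-e^{-c^3/3}$. The substitution $u=w/\sqrt c$ shows that $\sqrt c\,g_c\to1/(2\sqrt\pi)$ uniformly on $[-1,1]$ as $c\to\infty$.

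On $\R$ we have $0\le1-\chi_c\le1$, and $1-\chi_c(u)\le Ce^{-\kappa c^3}$ for $|u|\le c/2$. Hence $|k_c-g_c|\le Ce^{-\kappa c^3}$. In particular, the negative part of $k_c$ satisfies $k_c^-\le Ce^{-\kappa c^3}$.

Next, $|u-y|^3\ge|u|^3/4-c^3$ for $|y|\le c$, and $c\lambda^2\le c^3+|\lambda|^3$. So $B_c$ satisfies \eqref{eq:GS} with constants $a/4$, $b+1$ and $e^{Cc^3}$. By \eqref{eq:decay}, $|k_c(x)|\le\exp(Cc^3-\kappa|x|^{3/2})$. Take a geometric mean of the two bounds on $k_c^-$, with a small fixed weight on the second. For some $\kappa_1>0$ and all large $c$, we obtain
\begin{equation}\label{eq:kc}
k_c^-(x)\le Ce^{-\kappa_1(c^3+|x|^{3/2})}\ \text{ on }\R,\qquad k_c\ge\frac1{4\sqrt c}\ \text{ on }[-1,1].
\end{equation}

\emph{A positive function.} For $\theta\in[1,2]$, put $r_\theta=T[A(\theta\,\cdot)]$. By \eqref{eq:decay}, $|r_\theta(x)|\le Ce^{-\kappa_2|x|^{3/2}}$ uniformly in $\theta$, for some $\kappa_2>0$. Fix $\delta>0$ with $2\delta<\min(\kappa_1/3,\kappa_2)$. For a large $c_0$, set
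\[
c_n=(c_0^3+|n|^{3/2})^{1/3},\qquad p_0(x)=\sum_{n\in\Z}e^{-\delta|n|^{3/2}}k_{c_n}(x-n).
\]
Then $p_0=T[\beta_0]$, where $\beta_0(u)=\sum_ne^{-\delta|n|^{3/2}}B_{c_n}(u)\cos(nu)$ is even, real and $O(e^{-u^2})$. In particular $p_0$ is entire.

We have $|x|^{3/2}\le\sqrt2\,(|n|^{3/2}+|x-n|^{3/2})$. By \eqref{eq:kc}, the negative parts of the terms of $p_0(x)$ therefore sum to at most $Ce^{-\kappa_1c_0^3}e^{-\kappa_1|x|^{3/2}/3}$. A term with $|n|\le|x|$ and $|x-n|\le1$ is at least $\kappa c_0^{-1/2}e^{-2\delta|x|^{3/2}}$. Fixing $c_0$ large enough, we get
\begin{equation}\label{eq:lower}
p_0(x)\ge\kappa_3\,e^{-2\delta|x|^{3/2}}\qquad\text{for all }x,\text{ with }\kappa_3>0 .
\end{equation}
The same bound on the negative parts justifies termwise integration against $e^{\lambda x}$. Since $\int k_c(x)e^{\lambda x}\dd x=B_c(i\lambda)e^{\lambda^3/3}$ and $|B_c(i\lambda)|\le Ce^{c\lambda^2+b|\lambda|^3}$,
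\begin{equation}\label{eq:order3}
\int p_0(x)e^{\lambda x}\dd x\le C\sum_n\exp\big(-\delta|n|^{3/2}+|\lambda n|+c_n\lambda^2+C|\lambda|^3\big)\le C'e^{C'|\lambda|^3}.
\end{equation}
The last step uses Young's inequality, in the form $|\lambda n|+c_n\lambda^2\le\frac\delta2|n|^{3/2}+C''(1+|\lambda|^3)$.

\emph{The marginal density.} By \eqref{eq:lower}, $r_1/p_0$ tends to zero at infinity, and it is not identically zero. Let $x_*$ maximize $|r_1/p_0|$. The function
\[
p_0-\frac{p_0(x_*)}{r_1(x_*)}\,r_1
\]
lies between $0$ and $2p_0$, vanishes at $x_*$, and is asymptotic to $p_0$ at infinity. Normalize it to a probability density $p=T[\beta]$, with $\beta$ even and real. Since $p$ is entire and positive outside a compact set, it has finitely many real zeros, each of finite order. By \eqref{eq:order3}, $\beta$ is entire. Its set $Z$ of complex zeros is countable and does not contain $0$.

\emph{The emission densities.} Choose $\theta\in[1,2]$ with $A(\theta\zeta)\ne0$ for all $\zeta\in Z$. This excludes only countably many values. For a finite real measure $m$ on $[0,1]$, put
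\[
r(x)=\frac12\int\big(r_\theta(x+y)+r_\theta(x-y)\big)\,m(\mathrm dy).
\]
Then $r=T[\beta_m]$, where $\beta_m(u)=A(\theta u)\int\cos(uy)\,m(\mathrm dy)$.

Let $X$ be the Banach space of those $m$ with total mass zero for which $r$ vanishes at each real zero of $p$, to at least the same order. It is defined by finitely many conditions $\int F_j\dd m=0$. Each $F_j$ is real analytic on $\R$ and has a finite limit at $+\infty$, by the Riemann--Lebesgue lemma.

For $\zeta\ne0$, the function $y\mapsto\cos(\zeta y)$ has no finite limit at $+\infty$. By analyticity, it is not a linear combination of the $F_j$ on $[0,1]$. So for each $\zeta\in Z$, the condition $\beta_m(\zeta)=0$ defines a proper closed subspace of $X$. By Baire's theorem, some $m\in X$ avoids all these subspaces. For this $m$, the functions $\beta$ and $\beta_m$ have no common zero. The ratio $r/p$ is bounded near the zeros of $p$, and it is bounded at infinity because $2\delta<\kappa_2$. After rescaling $m$, we have $|r|\le p$. Since $\int r=0$, both $p+r$ and $p-r$ are probability densities.

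\emph{The two models.} Let $(\sigma_t)$ be the stationary Markov chain on $\{-1,1\}$ that changes sign with probability $1/4$. Given $(\sigma_t)$, let the $z_t$ be independent with densities $p+\sigma_tr$. The marginal density is $p$, so (A1) holds with $\rho=3$ by \eqref{eq:order3}. A law with a Gaussian factor has a continuous and strictly positive density. Since $p$ is continuous and $p(x_*)=0$, (A3) holds. For $\eta\in\C$,
\[
\E[e^{\eta z_2}\mid z_1]=\int e^{\eta x}p(x)\dd x+\frac{r(z_1)}{2p(z_1)}\int e^{\eta x}r(x)\dd x .
\]
If this variable were null, taking expectations would show that the first integral vanishes, and then so would the second. This is impossible, because $\beta$ and $\beta_m$ have no common zero. Thus (A2) holds. The process $(-z_t)$ has the same three properties.

Let the noise have density $p(-\,\cdot)$. Given $(\sigma_t)$, the $x_t$ are independent, with the even characteristic functions $(\beta+\sigma_t\beta_m)\beta$. Hence $(x_t)$ and $(-x_t)$ have the same law, and the models $(z_t,\varepsilon_t)$ and $(-z_t,-\varepsilon_t)$ are equivalent. Since $\phi(u)=\beta(u)e^{-iu^3/3}$ with $\beta$ even, the third cumulants of $z_t$ and $-z_t$ are $2$ and $-2$. So the models are not translates.

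\paragraph{Part (ii).}
Here $\beta\in(0,1)$ is the exponent in the statement. Fix $\beta'\in(\beta,1)$. By \citet{I34}, there are nonzero real functions with arbitrarily small support whose Fourier transform is $O(e^{-|u|^{\beta'}})$. By translating, symmetrizing and periodizing one of them, we obtain a nonzero function $H(u)=\sum_nc_ne^{inu}$ that vanishes on $[-1,1]$, with real coefficients $c_n=O(e^{-|n|^{\beta'}})$. The function
\[
\sigma(s)=\sum_nc_n\mathbf 1\{4n+1\le s\le4n+3\}
\]
is supported in $\{|s|\ge1\}$. Its Fourier transform is $2e^{2iu}H(4u)\sin(u)/u$, which vanishes on $[-1/4,1/4]$. Normalize the positive and negative parts of $\sigma$, which have equal mass, to probability densities $\gamma_+$ and $\gamma_-$. These are distinct, and their characteristic functions $\hat\gamma_\pm$ agree on $[-1/4,1/4]$.

Let $(y_t)$ be a stationary Gaussian autoregression with coefficient $1/2$. Independently at each $t$, let $s_t^\pm$ equal $y_t$ with probability $1/2$, and otherwise be drawn from $\gamma_\pm$. Put $f(s)=(s,\max(0,1-|s|))$ and $z^\pm_t=f(s_t^\pm)$. Let the noise have a characteristic function supported in $[-1/4,1/4]^2$, for example a product of triangular functions. Given $(y_t)$, the observations are independent, with characteristic functions
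\[
\tfrac12\big(e^{i\ip{u}{f(y_t)}}+\hat\gamma_\pm(u_1)\big)\Phi_P(u).
\]
These do not depend on the sign, so the two models are equivalent. The signals have different marginal laws and the same support $f(\R)$, which no nonzero translation preserves. So the models are not translates.

The bound on $c_n$ gives $\E\exp(\|z_o^\pm\|^\beta)<\infty$. The map $f$ has no constant tangent direction, so $L_d=\{0\}$ for large $d$, as in Appendix~\ref{app:semialg}. Finally, the operator $Rg=\frac12g+\frac12\int g\gamma_\pm$ is a bijection of the bounded continuous functions on $\R$, and
\[
\E[\psi(s_o^\pm)\,g(s_{o-1}^\pm)]=\E[R\psi(y_o)\,Rg(y_{o-1})].
\]
If this vanishes for all $g$, then $\E[R\psi(y_o)\mid y_{o-1}]=0$. By the proof of Theorem~\ref{th:complete}(i), $R\psi=0$, and so $\psi=0$. Both signals are therefore complete. \hfill$\square$

\end{document}
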